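\documentclass[reprint,amsmath,amssymb,pra,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{Inverse Perturbation Theory for Additive Quantum Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measure of distinguishability has one lowest-order term for perturbations that preserve the support of a quantum state and another for perturbations that extend it. We ask which terms can occur and whether they determine the measure. We consider all divergences between full-rank states in finite dimension that are additive under tensor products and obey data processing, with no continuity assumption. For support-preserving perturbations we prove a gap theorem: as an eigenvalue $\lambda$ of an unperturbed qubit tends to zero, the off-diagonal second-order coefficient is either $O(\log(1/\lambda))$ or at least a positive power of $1/\lambda$. Among the monotone metrics that grow more slowly than every power, we find exactly those that are second-order terms of an additive divergence. They are the mixtures of the Kubo--Mori metric and the $\alpha$-$z$ metrics with $0<\alpha<1$ and $z\geq\max(\alpha,1-\alpha)$. It follows that only two of Petz's continuum of extremal metrics occur, and that the fidelity and the Bhattacharyya exponent are determined by their second-order terms. For support-extending perturbations of a pure state, we show that any additive divergence that is of first order in the perturbation is determined by its first-order term.
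\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}

In weak-signal problems such as sub-diffraction imaging and covert communication, a measure of distinguishability enters through its lowest-order term. Grace and Guha~\cite{GG} computed these terms for the relative entropy, the Chernoff exponents and the fidelity of two states $\rho_i=\rho_0+t\nu_i$, and found two patterns. If the perturbations preserve the support of $\rho_0=\sum_k\lambda_k\proj{\phi_k}$, each measure $\DD$ satisfies
\begin{equation}
\DD(\rho_0+t\nu_1,\rho_0+t\nu_2)=\frac{t^2}{2}\sum_{k,l}g(\lambda_k,\lambda_l)\,\big|\langle\phi_k|\nu_1-\nu_2|\phi_l\rangle\big|^2+o(t^2)
\label{eq:second}
\end{equation}
for a symmetric kernel $g$ that is homogeneous of degree $-1$. If they extend the support, the lowest term is linear in $t$. It resembles the measure itself, evaluated on the blocks of $\nu_1$ and $\nu_2$ that act on $\ker\rho_0$.

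The three kernels differ where these regimes meet. As an eigenvalue $\lambda$ of $\rho_0$ tends to zero, the Chernoff and fidelity kernels $g(1-\lambda,\lambda)$ stay bounded, while that of the relative entropy diverges as $\log(1/\lambda)$. Could some other measure diverge as $\log^2(1/\lambda)$? Could a different measure share the expansion of the fidelity? These are instances of an inverse problem: \emph{which lowest-order terms can occur, and when do they determine the measure?}

\subsection{Additive measures of quantum states}

The two-state quantities expanded in Ref.~\cite{GG} can be written as
\begin{equation}
D(\rho_1\|\rho_2)=\Tr[\rho_1(\log\rho_1-\log\rho_2)],\qquad
\xi_s=-\log\Tr[\rho_1^s\rho_2^{1-s}],\qquad
-\log F=-2\log\|\sqrt{\rho_1}\sqrt{\rho_2}\|_1 .
\end{equation}
Each is additive under tensor products and does not increase under channels. In this paper a \emph{divergence} is any real-valued function on pairs of full-rank states, in all finite dimensions, with these two properties. It \emph{has second-order term $g$} if Eq.~\eqref{eq:second} holds for all full-rank $\rho_0$ and all traceless Hermitian $\nu_1,\nu_2$.

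Without additivity the possible kernels are known. By Petz's theorem~\cite{Petz}, in the integral form of Ref.~\cite{Hansen}, the metrics that contract under channels have the kernels
\begin{equation}
g=\int_{[0,1]}g^{(s)}\,d\varpi(s),\qquad g^{(s)}(a,b)=\frac{1+s}{2}\Big(\frac1{a+sb}+\frac1{sa+b}\Big),
\label{eq:petz}
\end{equation}
where $\varpi$ is a finite positive measure. The extremal kernels $g^{(s)}$ run from the right logarithmic derivative (RLD) metric at $s=0$ to the Bures metric at $s=1$. Lesniewski and Ruskai~\cite{LR} showed that every Petz kernel comes from a quasi-entropy that obeys data processing, but quasi-entropies are not additive in general. The kernels of the standard additive families have been computed~\cite{MH,Wilde}, and Ciaglia \emph{et al.}~\cite{Ciaglia} remark that it is unclear whether the R\'enyi families produce all Petz metrics.

Additive divergences have been studied by global methods. The classical ones are mixtures of R\'enyi divergences~\cite{MPST}. Building on a theorem of Fritz~\cite{Fritz}, Haapasalo~\cite{Haapasalo} wrote each quantum one as a mixture over an abstract spectrum. Verhagen, Tomamichel and Haapasalo~\cite{VTH} showed that the $\alpha$-$z$ divergences govern large-sample conversion between direct sums of pure-state pairs; this is the closest precedent for our Theorem~\ref{thm:convert}. A recent preprint~\cite{Char}, which we do not use, takes up the global characterization of additive divergences on full-rank states. Further axioms are known that single out the relative entropy~\cite{Matsumoto,WGE,Gour}. We know of no earlier result that excludes a Petz metric on grounds of additivity, or that recovers a quantum divergence from its lowest-order term.

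\subsection{Summary of main results}

\begin{table}[tbp]
\centering
\begin{tabular}{|p{0.17\linewidth}|p{0.43\linewidth}|p{0.33\linewidth}|}
\hline
 & Support-Preserving Term & Support-Extending Term\\
\hline\hline
Any divergence & Grows at most as $\log(1/\lambda)$ or at least as a power of $1/\lambda$ & Determines the divergence, provided the divergence is $O(t)$\\
\hline
Relative entropy & Shared exactly by the averages of the normalized log-Euclidean divergences & Determines $D$\\
\hline
Chernoff exponent, $0<s<1$ & Determines $\xi_s$ if and only if $s=1/2$ & Determines $\xi_s$\\
\hline
Fidelity & Determines $-\log F$ & Determines $-\log F$\\
\hline
\end{tabular}
\caption{What the lowest-order terms reveal within the class of additive divergences on full-rank states that obey data processing. Each term is assumed known in all finite dimensions.}
\label{tab:main}
\end{table}

Table~\ref{tab:main} collects the answers. Call a kernel \emph{subpolynomial} if, for every $\gamma>0$, there are arbitrarily small $\lambda$ with $g(1-\lambda,\lambda)<\lambda^{-\gamma}$. This covers the three kernels of Ref.~\cite{GG} and every Petz metric that extends to pure states.
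\begin{itemize}
\item There is a gap between logarithmic and power-law growth (Theorem~\ref{thm:gap}). Petz metrics with intermediate growth exist, but none of them comes from a divergence.
\item A subpolynomial Petz kernel comes from a divergence if and only if it is a mixture of the explicit kernels in Eq.~\eqref{eq:kernel} (Theorem~\ref{thm:metrics}). We do not classify the kernels with power-law growth.
\item Of the extremal kernels $g^{(s)}$, only the Bures and RLD kernels come from divergences. The fidelity and the Bhattacharyya exponent $\xi_{1/2}$ are determined by their kernels (Theorem~\ref{thm:rigid}).
\item A divergence that is $O(t)$ under support-extending perturbations of a pure state is determined by its first-order term, whatever the growth of its kernel (Theorem~\ref{thm:extend}).
\end{itemize}

Section~\ref{sec:model} fixes notation and background. Section~\ref{sec:pres} treats support-preserving perturbations by constructing exact channels between tensor powers. Section~\ref{sec:ext} treats support-extending perturbations, and Section~\ref{sec:disc} lists what remains open.

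\section{Model for Additive Divergences}
\label{sec:model}

Logarithms are natural, $\|\cdot\|_r$ is the Schatten norm and $\|\cdot\|$ is the operator norm. A \emph{pair} $x=(\rho_1,\rho_2)$ consists of two full-rank states on one space. It is \emph{trivial} if $\rho_1=\rho_2$. We write $x\to y$, with $y=(\sigma_1,\sigma_2)$, if one channel maps $\rho_i$ to $\sigma_i$ for $i=1,2$. A divergence thus satisfies
\begin{equation}
\DD(x\otimes y)=\DD(x)+\DD(y),\qquad x\to y\ \Longrightarrow\ \DD(x)\geq\DD(y).
\end{equation}
It vanishes on trivial pairs and is nonnegative. We also use two pure qubit states $\psi_c=(\ket{\psi_{c,1}},\ket{\psi_{c,2}})$ with inner product $c\in[0,1)$. These serve to build channels, and $\DD$ is never evaluated on them.

Fix the classical pair $u=(\diag(\frac23,\frac13),\diag(\frac13,\frac23))$. We will need the standard fact that
\begin{equation}
x\text{ nontrivial},\ y\text{ arbitrary}\quad\Longrightarrow\quad x^{\otimes k}\to y\ \text{ for some }k.
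\label{eq:universal}
\end{equation}
Indeed, many copies admit a test whose matrix $P_{ij}$ of outcome probabilities is close to the identity. On outcome $j$ one prepares $\sum_i(P^{-1})_{ji}\sigma_i$, which is a state because $\sigma_j>0$.

The only support-preserving information we assume about $\DD$ concerns a qubit. With $\Lambda=\diag(1-\lambda,\lambda)$ and $X$ the Pauli matrix, let
\begin{equation}
\kappa(\lambda)=\liminf_{t\downarrow0}\frac{\DD(\Lambda+tX,\Lambda-tX)}{4t^2}\in[0,\infty].
\end{equation}
If $\DD$ has second-order term $g$, then $\kappa(\lambda)=g(1-\lambda,\lambda)$.

\subsection{The $\alpha$-$z$ family and its small-perturbation expansion}

Let $\Theta$ be the compact set of $\theta=(\alpha,r)$ with $0\leq\alpha\leq1$ and $0\leq r\leq1/\max(\alpha,1-\alpha)$. Put $p=r\alpha$ and $q=r(1-\alpha)$, so that $(p,q)$ ranges over $[0,1]^2$. Define
\begin{equation}
\Delta_\theta(x)=-\frac{1}{\alpha(1-\alpha)}\log\Tr\exp\Big[\frac1r\log\big(\rho_1^{p/2}\rho_2^{q}\rho_1^{p/2}\big)\Big].
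\end{equation}
This is $D_{\alpha,z}/\alpha$ with $z=1/r$~\cite{AD}. The inner logarithm vanishes at $r=0$ and the outer one at $\alpha=0,1$. The singularities are therefore removable, and $\Delta_\theta(x)$ is jointly real-analytic in $\theta$ and $x$. The boundary values are $\Delta_{(1,r)}=D(\rho_1\|\rho_2)$, $\Delta_{(0,r)}=D(\rho_2\|\rho_1)$, and the normalized log-Euclidean divergences
\begin{equation}
\Delta_{(\alpha,0)}(x)=\frac{\ell_x(\alpha)}{\alpha(1-\alpha)},\qquad \ell_x(\alpha)=-\log\Tr e^{\alpha\log\rho_1+(1-\alpha)\log\rho_2}.
\end{equation}
For an operator $K$ we set
\begin{equation}
N_{p,q}(x;K)=\big\|\rho_1^{p/2}K\rho_2^{q/2}\big\|_{2/(p+q)},\qquad N_{p,q}(x)=N_{p,q}(x;I)=e^{-r\alpha(1-\alpha)\Delta_\theta(x)/2}.
\end{equation}
H\"older's inequality gives $N_{p,q}(x;K)\leq\|K\|$. For $p,q\in(0,1]$ and states of any rank, $N_{p,q}(x)$ does not decrease under channels~\cite{Hiai,AD,Zhang}. By continuity, every $\Delta_\theta$ with $\theta\in\Theta$ is a divergence.

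The second-order term of $\Delta_\theta$ is known (Ref.~\cite{MH}, and Theorem 10 of Ref.~\cite{Wilde}):
\begin{equation}
g_\theta(a,b)=\frac{p+q}{pq}\,\frac{(a^p-b^p)(a^q-b^q)}{(a-b)(a^{p+q}-b^{p+q})}\quad(pq\neq0),\qquad
g_\theta(a,b)=\frac{\log a-\log b}{a-b}\quad(pq=0).
\label{eq:kernel}
\end{equation}
The second expression is the Kubo--Mori kernel, and $g_\theta(1,1)=1$ in both cases. By analyticity and compactness, the remainder in Eq.~\eqref{eq:second} is $O(t^3)$ uniformly in $\theta$.

It is convenient to describe a kernel by its \emph{profile} $h(\beta)=\frac12(a-b)g(a,b)$, where $a/b=e^{2\beta}$ and $\beta>0$. For Eq.~\eqref{eq:kernel},
\begin{equation}
h_\theta(\beta)=\frac{1/p+1/q}{\coth p\beta+\coth q\beta}\leq\beta\quad(pq>0),\qquad h_\theta(\beta)=\beta\quad(pq=0).
\label{eq:profile}
\end{equation}

\subsection{From orderings to mixtures}

The following argument is due to Mu, Pomatto, Strack and Tamuz~\cite{MPST}; see also Ref.~\cite{Haapasalo}.

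\begin{lemma}
\label{lem:riesz}
Let $\{\Delta\}$ be a family of divergences indexed by a compact Hausdorff space, with $\Delta(x)$ continuous in the index and $\Delta(u)>0$. Suppose a divergence $\DD$ satisfies $\DD(x)\geq\DD(y)$ whenever $\Delta(x)>\Delta(y)$ for all $\Delta$ in the family. Then $\DD=\int\Delta\,d\mu$ for a finite positive measure $\mu$.
\end{lemma}

\begin{proof}
Let $f_x$ be the function $\Delta\mapsto\Delta(x)$. Suppose $\sum_ja_jf_{x_j}>0$ everywhere, with rational $a_j$. Clearing denominators and collecting the terms of each sign into a tensor product gives $\sum_ja_j\DD(x_j)\geq0$. The same conclusion holds if $\sum_ja_jf_{x_j}\geq0$ with real $a_j$: add $\epsilon f_u$, approximate the coefficients by rationals, and let $\epsilon\to0$. Hence $f_x\mapsto\DD(x)$ defines a positive linear functional on a space of continuous functions containing the strictly positive function $f_u$. The Riesz extension and representation theorems give $\mu$.
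\end{proof}

\section{The Support-Preserving Inverse Problem}
\label{sec:pres}

We first show that if $x$ exceeds $y$ in every $\Delta_\theta$, then many copies of $x$ convert exactly into as many copies of $y$ with the help of two pure states that are exponentially close to each other. We then manufacture an adequate substitute for these pure states from support-preserving perturbations of a qubit, at a cost controlled by $\kappa$.

Let $x$ act on $\cH$ and $y$ on $\cH'$. Call two operators $V_1,V_2:\cH\to\cH'\otimes\cE$ \emph{admissible}, for a finite-dimensional environment $\cE$, if
\begin{equation}
\|V_i\|\leq1,\qquad \Tr_{\cE}\big[V_i\rho_iV_i^\dagger\big]\leq\sigma_i\qquad(i=1,2).
\end{equation}
Let $\cK(x,y)$ be the set of all products $V_1^\dagger V_2$ of admissible operators. Part (iii) below is a version of the Gram matrix criterion for transforming sets of states~\cite{CJW}.

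\begin{lemma}
\label{lem:gram}
(i) The set $\cK(x,y)$ is convex, contains $0$, and contains $\cK(x,y\otimes y')$ for every pair $y'$.
(ii) If $K\in\cK(x,y)$, then $N_{p,q}(x;K)\leq N_{p,q}(y)$ for all $p,q\in[0,1]$.
(iii) If $cI\in\cK(x,y)$ with $0\leq c<1$, then $x\otimes\psi_c\to y$.
\end{lemma}

\begin{proof}
Convex combinations are realized by $\bigoplus_j\sqrt{w_j}\,V_i^{(j)}$, with the direct sum taken in the environment. The system carrying $y'$ can be moved into the environment. This proves (i).

Given admissible $V_i$, the remainder $\sigma_i-\Tr_\cE[V_i\rho_iV_i^\dagger]$ is positive semidefinite with trace $\Tr[\rho_i(I-V_i^\dagger V_i)]$. Let the unit vector $\ket{\chi_i}$ purify the normalized remainder, with any choice if the remainder vanishes. Put
\[
W_i=V_i\oplus\Big(\ket{\chi_i}\otimes\sqrt{I-V_i^\dagger V_i}\Big),
\]
placing the added terms for $i=1,2$ in two new orthogonal sectors of the environment. Then $W_i$ is an isometry, $\Tr_\cE[W_i\rho_iW_i^\dagger]=\sigma_i$, and $W_1^\dagger W_2=V_1^\dagger V_2=:K$.

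For $p,q>0$, the value of $N_{p,q}$ on the states $W_i\rho_iW_i^\dagger$ is $N_{p,q}(x;K)$. Data processing under $\Tr_\cE$ gives (ii), and the case $pq=0$ follows by continuity. If $K=cI$, the assignment $\ket{v}\otimes\ket{\psi_{c,i}}\mapsto W_i\ket v$ preserves inner products. It extends to an isometry on $\cH\otimes\mathbb C^2$, and tracing out the environment proves (iii).
\end{proof}

Part (ii) has an asymptotic converse.

\begin{lemma}
\label{lem:converse}
Fix pairs $x,y$ and $\delta>0$. For all large $n$, and all $M>0$, every operator $K$ with
\[
N_{p,q}(x^{\otimes n};K)\leq M\,N_{p,q}(y)^n\qquad\text{for all }p,q\in[0,1]
\]
belongs to $Me^{\delta n}\,\cK(x^{\otimes n},y^{\otimes n})$.
\end{lemma}

\begin{proof}
\emph{Blocks.} Let $P_a$ and $Q_b$ be the eigenprojections of $\rho_1^{\otimes n}$ and $\rho_2^{\otimes n}$ for the eigenvalues $a$ and $b$. List the nonzero singular values of $P_aKQ_b$ as $s_1\geq s_2\geq\cdots$. Split its singular value decomposition into the index ranges $[d,2d)$ for $d=1,2,4,\dots$. This writes $K$ as a sum of at most $\poly(n)$ blocks $K'$, each of rank at most $d$ and norm $c=s_d$. Since $P_aKQ_b$ has $d$ singular values of size at least $c$,
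\begin{equation}
N_{p,q}(x^{\otimes n};K')\leq c\,(da)^{p/2}(db)^{q/2}\leq N_{p,q}(x^{\otimes n};K).
\label{eq:block}
\end{equation}

\emph{Vectors in the target.} Call a triple $(A,B,C)\in(0,1]^3$ \emph{available} for $y$ if there are unit vectors $\ket{\Omega_1},\ket{\Omega_2}$ with
\[
A\Tr_\cE\proj{\Omega_1}\leq\sigma_1,\qquad B\Tr_\cE\proj{\Omega_2}\leq\sigma_2,\qquad\langle\Omega_1|\Omega_2\rangle\geq C.
\]
Available triples multiply under tensor products. Apply the block decomposition to the identity operator and the pair $y^{\otimes m}$. For a block with data $(a,b,d,c)$, let $e_l$ and $f_l$, $l\leq d$, be the leading left and right singular vectors of $P_aQ_b$. The vectors $d^{-1/2}\sum_l\ket{e_l}\ket l$ and $d^{-1/2}\sum_l\ket{f_l}\ket l$ show that $(da,db,c)$ is available.

Index these triples by $j$, and let $\varphi_j(p,q)=\log(C_jA_j^{p/2}B_j^{q/2})\leq0$. The triangle inequality and Eq.~\eqref{eq:block} give $N_{p,q}(y)^m\leq\poly(m)\max_je^{\varphi_j(p,q)}$. Fix $m$ so large that this polynomial is at most $e^{\delta m/2}$.

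\emph{Matching a block.} Take a block $K'$ of $K$ with data $(a,b,d,c)$, and put $\varphi(p,q)=\log[c(da)^{p/2}(db)^{q/2}]$. By Eq.~\eqref{eq:block} and the hypothesis,
\[
\varphi\leq\log M+\frac{\delta n}{2}+\frac nm\max_j\varphi_j\qquad\text{on }[0,1]^2.
\]
The functions $\varphi$ and $\varphi_j$ are affine. By the minimax theorem, $\max_j\varphi_j$ can be replaced by $\sum_jw_j\varphi_j$ for one probability vector $w$. Tensor together $\lfloor nw_j/m\rfloor$ copies of the $j$th triple, for all $j$. On the boundedly many remaining copies of $y$, use the available triple $(1,1,\Tr\sqrt{\sigma_1}\sqrt{\sigma_2})$. The result is a triple $(A,B,C)$ available for $y^{\otimes n}$ with
\begin{equation}
\frac cC\Big(\frac{da}{A}\Big)^{p/2}\Big(\frac{db}{B}\Big)^{q/2}\leq C_0Me^{\delta n/2}\qquad\text{on }[0,1]^2,
\label{eq:match}
\end{equation}
where $C_0$ depends only on $y$ and $m$.

Write $K'=cT_1^\dagger T_2$, where $T_1=T_1P_a$ and $T_2=T_2Q_b$ are contractions into $\mathbb C^d$. Let $v_1=\min(1,A/(da))$ and $v_2=\min(1,B/(db))$. The operators $V_i=\sqrt{v_i}\,\ket{\Omega_i}\otimes T_i$ are admissible, and
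\[
V_1^\dagger V_2=\sqrt{v_1v_2}\,\langle\Omega_1|\Omega_2\rangle\,K'/c.
\]
The number $c/(C\sqrt{v_1v_2})$ is the left side of Eq.~\eqref{eq:match} at one corner of the square. Hence $K'\in C_0Me^{\delta n/2}\cK(x^{\otimes n},y^{\otimes n})$. Summing over the $\poly(n)$ blocks and using convexity proves the lemma.
\end{proof}

Applied to $K=I$, this lemma loses a factor $e^{\delta n}$, whereas we need a multiple of $I$ that is exponentially close to $I$. We therefore build an approximation first and use Lemma~\ref{lem:converse} only on its error. The construction uses typical projections as in Ref.~\cite{HP}, and the states that optimize the variational formula for the log-Euclidean divergences~\cite{MO}.

\begin{lemma}
\label{lem:approx}
Suppose $\Delta_{(\alpha,0)}(x)>\Delta_{(\alpha,0)}(y)$ for all $\alpha\in[0,1]$. Then there is $\eta_0>0$ such that, for all large $n$, some $K\in\cK(x^{\otimes n},y^{\otimes n})$ satisfies $\|K-I\|\leq e^{-\eta_0n}$.
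\end{lemma}

\begin{proof}
Let $L=\log\rho_1-\log\rho_2$, and define the continuous functions
\[
R_1(\tau)=\max_{0\leq\alpha\leq1}[\ell_x(\alpha)-(1-\alpha)\tau],\qquad R_2(\tau)=\max_{0\leq\alpha\leq1}[\ell_x(\alpha)+\alpha\tau].
\]

\emph{Output states.} We claim that for each real $\tau$ there is a full-rank state $\omega$ such that, for each $i$, either $\omega=\sigma_i$ or $D(\omega\|\sigma_i)<R_i(\tau)$. Put $\tau_+=D(\sigma_1\|\sigma_2)=-\ell_y'(1)$ and $\tau_-=-D(\sigma_2\|\sigma_1)=-\ell_y'(0)$.

For $\tau\geq\tau_+$ take $\omega=\sigma_1$. At $\alpha=1$, the function $\ell_x(\alpha)+\alpha\tau_+$ has value $\tau_+$ and derivative $\tau_+-D(\rho_1\|\rho_2)<0$. Hence $R_2(\tau)\geq R_2(\tau_+)>\tau_+=D(\omega\|\sigma_2)$. For $\tau\leq\tau_-$ take $\omega=\sigma_2$ and argue symmetrically. For $\tau_-<\tau<\tau_+$, choose $\alpha\in(0,1)$ with $-\ell_y'(\alpha)=\tau$, and take $\omega\propto e^{\alpha\log\sigma_1+(1-\alpha)\log\sigma_2}$. Then
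\[
D(\omega\|\sigma_1)=\ell_y(\alpha)-(1-\alpha)\tau,\qquad D(\omega\|\sigma_2)=\ell_y(\alpha)+\alpha\tau,
\]
and $\ell_y(\alpha)<\ell_x(\alpha)$ proves the claim. By compactness there are $\delta>0$ and an assignment $\tau\mapsto\omega_\tau$ on $[-\|L\|,\|L\|]$, taking finitely many values, such that for each $i$
\begin{equation}
\omega_\tau=\sigma_i\qquad\text{or}\qquad D(\omega_\tau\|\sigma_i)\leq R_i(\tau)-5\delta.
\label{eq:margin}
\end{equation}

Let $\Pi_\tau$ be the eigenprojection of $\log\rho_1^{\otimes n}-\log\rho_2^{\otimes n}$ for the eigenvalue $n\tau$. There are $\poly(n)$ such eigenvalues. With $\ket{\Omega_\tau}$ a purification of $\omega_\tau^{\otimes n}$, define the isometry
\[
V=\sum_\tau\ket{\Omega_\tau}\otimes\ket\tau\otimes\Pi_\tau,
\]
where the orthonormal labels $\ket\tau$ and the last factor belong to the environment. We obtain $V_i$ from $V$ by keeping the terms with $\omega_\tau=\sigma_i$ and making two truncations in every other term.

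\emph{Truncating the vector.} Let $S$ be the von Neumann entropy of $\omega_\tau$. Let $G$ project onto the eigenvalues of $\omega_\tau^{\otimes n}$ that are at most $e^{-n(S-\delta)}$. Let $G_i$ project onto the eigenvalues of $\sigma_i^{\otimes n}$ that are at least $e^{n(\Tr[\omega_\tau\log\sigma_i]-\delta)}$. By Hoeffding's inequality, $\ket{\Omega_{\tau,i}}=G_iG\ket{\Omega_\tau}$ is exponentially close to $\ket{\Omega_\tau}$. Moreover,
\begin{equation}
\Tr_\cE\proj{\Omega_{\tau,i}}\leq e^{-n(S-\delta)}G_i\leq e^{n(D(\omega_\tau\|\sigma_i)+2\delta)}\sigma_i^{\otimes n}.
\label{eq:vector}
\end{equation}

\emph{Truncating the projection.} By the Lie--Trotter formula, both
\[
\big\|e^{-s(1-\alpha)L/2}\rho_1^{s/2}\big\|_{2/s}^{2/s}\qquad\text{and}\qquad\big\|e^{s\alpha L/2}\rho_2^{s/2}\big\|_{2/s}^{2/s}
\]
tend to $e^{-\ell_x(\alpha)}$ as $s\downarrow0$, uniformly in $\alpha\in[0,1]$. Fix $s\in(0,1)$ for which both are at most $e^{\delta-\ell_x(\alpha)}$. For real $v$ we have $\Pi_\tau=e^{-nv\tau}\Pi_\tau(e^{vL})^{\otimes n}$. Take $v=-s(1-\alpha)/2$ for $i=1$ and $v=s\alpha/2$ for $i=2$, and optimize over $\alpha$. This gives
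\[
\big\|\Pi_\tau(\rho_i^{\otimes n})^{s/2}\big\|_{2/s}^{2/s}\leq e^{-n(R_i(\tau)-\delta)}.
\]
For each eigenprojection $P_a$ of $\rho_i^{\otimes n}$, let $T_a$ be the part of the singular value decomposition of $\Pi_\tau P_a$ with singular values above $e^{-s\delta n/2}$. The last display implies $a\operatorname{rank}T_a\leq e^{-n(R_i(\tau)-2\delta)}$. Also $T_a=T_aP_a$ and $\|T_a\|\leq1$. Therefore $\Pi_{\tau,i}=\sum_aT_a$ satisfies
\begin{equation}
\|\Pi_{\tau,i}-\Pi_\tau\|\leq\poly(n)e^{-s\delta n/2},\qquad
\Tr\big[\Pi_{\tau,i}\,\rho_i^{\otimes n}\,\Pi_{\tau,i}^\dagger\big]\leq\poly(n)e^{-n(R_i(\tau)-2\delta)}.
\label{eq:projection}
\end{equation}

\emph{Conclusion.} Define $V_i$ using $\Omega_{\tau,i}$ and $\Pi_{\tau,i}$ in the truncated terms. The untouched terms contribute at most $\sigma_i^{\otimes n}$ to $\Tr_\cE[V_i\rho_i^{\otimes n}V_i^\dagger]$. By Eqs.~\eqref{eq:margin}--\eqref{eq:projection}, the truncated terms contribute at most $\poly(n)e^{-\delta n}\sigma_i^{\otimes n}$. So for some $\eta_1>0$ and all large $n$,
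\[
\|V_i-V\|\leq e^{-\eta_1n},\qquad\Tr_\cE\big[V_i\rho_i^{\otimes n}V_i^\dagger\big]\leq(1+e^{-\eta_1n})\,\sigma_i^{\otimes n}.
\]
After division by $1+e^{-\eta_1n}$ the operators $V_i$ are admissible, and $V_1^\dagger V_2$ is within $4e^{-\eta_1n}$ of $V^\dagger V=I$.
\end{proof}

\begin{theorem}
\label{thm:convert}
Let $x,y$ be pairs with $\Delta_\theta(x)>\Delta_\theta(y)$ for all $\theta\in\Theta$. Then there are an integer $k\geq1$ and $\eta>0$ such that, for all large $n$,
\begin{equation}
x^{\otimes kn}\otimes\psi_{1-\varepsilon}\to y^{\otimes kn},\qquad\varepsilon=e^{-\eta n}.
\end{equation}
\end{theorem}

\begin{proof}
By compactness, choose $k$ with $k\Delta_\theta(x)>(k+1)\Delta_\theta(y)$ on $\Theta$. Lemma~\ref{lem:approx}, applied to $x^{\otimes k}$ and $y^{\otimes(k+1)}$, gives $K\in\cK(x^{\otimes kn},y^{\otimes(k+1)n})$ such that $E=I-K$ has norm at most $e^{-\eta_0n}$. Thus
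\[
N_{p,q}(x^{\otimes kn};E)\leq e^{-\eta_0n}\qquad\text{and}\qquad N_{p,q}(x^{\otimes kn};E)\leq2N_{p,q}(y)^{(k+1)n}.
\]
The second bound uses the choice of $k$ for $I$ and Lemma~\ref{lem:gram}(ii) for $K$. The geometric mean of the two bounds, with weights $1/(k+1)$ and $k/(k+1)$, gives
\[
N_{p,q}(x^{\otimes kn};E)\leq2e^{-\eta_0n/(k+1)}N_{p,q}(y)^{kn}.
\]
Write $\cK=\cK(x^{\otimes kn},y^{\otimes kn})$ and take $\eta=\eta_0/(2k+2)$. Lemma~\ref{lem:converse}, with a small enough $\delta$, shows that $E\in\varepsilon\cK$ for large $n$. By Lemma~\ref{lem:gram}(i), $K\in\cK$, so $I\in(1+\varepsilon)\cK$ and $(1-\varepsilon)I\in\cK$. Now apply Lemma~\ref{lem:gram}(iii).
\end{proof}

The next two lemmas replace the pure states by a full-rank pair and bound its cost.

\begin{lemma}
\label{lem:robust}
Suppose $x\otimes\psi_c\to y$, where all eigenvalues of $\sigma_1$ and $\sigma_2$ are at least $m$, and let $0<\varepsilon<1$. If a qubit pair $w$ is within $\zeta\leq\varepsilon m/2$ of $\psi_{(1-\varepsilon)c}$ in trace norm, componentwise, then $x\otimes w\to y$.
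\end{lemma}

\begin{proof}
Apply the isometry $\ket{\psi_{(1-\varepsilon)c,i}}\mapsto\sqrt{1-\varepsilon}\,\ket{\psi_{c,i}}\oplus\sqrt\varepsilon\,\ket i$ to the qubit. Measure whether it lies in the first summand, in $\ket1$, or in $\ket2$. In the first case apply the given channel. On outcome $j\in\{1,2\}$ prepare a state $\chi_j$, chosen below.

On input $\rho_i\otimes w_i$ the output is $Z_i+\sum_jP_{ij}\chi_j$, where $Z_i$ comes from the first branch and $P_{ij}$ are outcome probabilities. Contractivity of the trace norm gives
\[
\|Z_i-(1-\varepsilon)\sigma_i\|_1+\sum_j|P_{ij}-\varepsilon\delta_{ij}|\leq\zeta.
\]
Hence $E_i=\sigma_i-Z_i-\sum_jP_{ij}\sigma_j$ is traceless with $\|E_i\|_1\leq\zeta$. Also, $P$ is invertible, and the absolute row sums of $P^{-1}$ are at most $1/(\varepsilon-\zeta)$. Since $\zeta/(\varepsilon-\zeta)\leq m$, the operators $\chi_j=\sigma_j+\sum_i(P^{-1})_{ji}E_i$ are states. They make the output exactly $\sigma_i$.
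\end{proof}

\begin{lemma}
\label{lem:cost}
Let $\DD$ be a divergence, $0<\lambda\leq1/8$ and $0<\varepsilon\leq1/2$. There is a full-rank qubit pair $w$ within $8\lambda$ of $\psi_{1-\varepsilon}$ in trace norm such that $\DD(w)\leq16\varepsilon\kappa(\lambda)+1$.
\end{lemma}

\begin{proof}
Assume $\kappa(\lambda)<\infty$, since otherwise there is nothing to prove. We use the qubit purification procedure of Cirac, Ekert and Macchiavello~\cite{CEM}. For small $t$, the states $\Lambda\pm tX$ have a common spectrum $(1-\lambda',\lambda')$ with $0<\lambda'\leq\lambda$. Their leading eigenvectors $e_\pm$ have positive overlap at most $(1+4t^2)^{-1/2}\leq e^{-t^2}$.

Take $M=\lceil4\varepsilon/t^2\rceil$ copies, measure the total spin $j$, and discard the multiplicity space. The remaining state on the symmetric subspace of $2j$ qubits has leading eigenvector $e_\pm^{\otimes2j}$. Its eigenvalues form a geometric progression with ratio $\lambda'/(1-\lambda')\leq2\lambda$, so it is within $4\lambda$ of that pure state.

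Twice the spin along the Bloch vector is at most $2j$, and it is a sum of $M$ independent signs with mean at least $3/4$. Thus $2j\geq M/2$ except with probability at most $e^{-M/32}$. When $2j\geq M/2$, the vectors $e_\pm^{\otimes2j}$ have overlap at most $e^{-2\varepsilon}\leq1-\varepsilon$. An isometry then sends them to $\psi_{1-\varepsilon}$ tensored with ancilla vectors of suitable overlap, and we discard the ancilla. For smaller $j$ output any qubit state. Finally, mix in the maximally mixed state with weight $\lambda$.

The resulting pair $w$ has full rank and is within $6\lambda+2e^{-M/32}$ of $\psi_{1-\varepsilon}$. It satisfies $\DD(w)\leq M\,\DD(\Lambda+tX,\Lambda-tX)$. Along a sequence $t\downarrow0$ that attains $\kappa(\lambda)$, this bound tends to $16\varepsilon\kappa(\lambda)$ and $M\to\infty$. A small enough $t$ in the sequence proves the lemma.
\end{proof}

We can now prove the main result of this section.

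\begin{theorem}[Gap theorem]
\label{thm:gap}
Every divergence $\DD$ satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] There is $\gamma>0$ such that $\kappa(\lambda)\geq\lambda^{-\gamma}$ for all sufficiently small $\lambda$.
\item[(b)] $\kappa(\lambda)/\log(1/\lambda)$ has a finite limit as $\lambda\to0$.
\end{enumerate}
In case (b) there is a finite positive measure $\mu$ on $\Theta$ with $\DD=\int\Delta_\theta\,d\mu$. Then $\DD$ has second-order term $\int g_\theta\,d\mu$, and the limit equals $\mu\{pq=0\}$.
\end{theorem}

\begin{proof}
The alternatives exclude each other. Suppose (a) fails, and let $\Delta_\theta(x)>\Delta_\theta(y)$ on $\Theta$. Take $k$ and $\eta$ from Theorem~\ref{thm:convert}. Let $m$ be the least eigenvalue of $\sigma_1$ and $\sigma_2$, and put $b=\eta+k\log(1/m)$.

For small $\lambda$, let $n$ be the largest integer with $16\lambda\leq e^{-bn}$, and put $\varepsilon=e^{-\eta n}$. Then
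\[
8\lambda\leq\tfrac12\varepsilon m^{kn},\qquad\varepsilon\leq e^{\eta}(16\lambda)^{\eta/b}.
\]
Lemma~\ref{lem:cost} gives a pair $w$ within $8\lambda$ of $\psi_{(1-\varepsilon)^2}$ with $\DD(w)\leq32\varepsilon\kappa(\lambda)+1$. Theorem~\ref{thm:convert} and Lemma~\ref{lem:robust} give $x^{\otimes kn}\otimes w\to y^{\otimes kn}$. All these states have full rank, so
\[
kn\,[\DD(y)-\DD(x)]\leq32e^{\eta}(16\lambda)^{\eta/b}\kappa(\lambda)+1.
\]
Because (a) fails for $\gamma=\eta/b$, the right side is bounded along some sequence $\lambda\to0$. Along that sequence $n\to\infty$, and therefore $\DD(x)\geq\DD(y)$.

Lemma~\ref{lem:riesz} now gives $\DD=\int\Delta_\theta\,d\mu$. The expansions of the $\Delta_\theta$ are uniform in $\theta$, so $\DD$ has second-order term $\int g_\theta\,d\mu$. With $2\beta=\log[(1-\lambda)/\lambda]$,
\[
\kappa(\lambda)=\frac{2\beta}{1-2\lambda}\int\frac{h_\theta(\beta)}{\beta}\,d\mu.
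\]
By Eq.~\eqref{eq:profile}, the integrand lies in $[0,1]$ and tends to the indicator of $\{pq=0\}$. Dominated convergence gives (b).
\end{proof}

Both sides of the gap are sharp. The relative entropy has $\kappa(\lambda)\sim\log(1/\lambda)$. The sandwiched R\'enyi divergence of order $\alpha>1$ obeys data processing~\cite{Zhang}, and its kernel is a multiple of Eq.~\eqref{eq:kernel} with $p=1$ and $q=1/\alpha-1$~\cite{Wilde}. This grows as $\lambda^{-(1-1/\alpha)}$, so arbitrarily small powers occur.

The gap is caused by additivity. For example, $d\varpi=\log(1/s)\,ds$ in Eq.~\eqref{eq:petz} gives a Petz kernel of order $\log^2(1/\lambda)$. By Theorem~\ref{thm:gap}, no divergence has this kernel.

\begin{theorem}
\label{thm:metrics}
A subpolynomial Petz kernel $g$ is the second-order term of a divergence if and only if $g=\int g_\theta\,d\mu$ for a finite positive measure $\mu$ on $\Theta$. In that case its profile is nondecreasing and concave, and $g$ is at most $g(1,1)$ times the Kubo--Mori kernel.
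\end{theorem}

\begin{proof}
A divergence with subpolynomial second-order term violates (a), so Theorem~\ref{thm:gap} gives the representation. Conversely, $\int\Delta_\theta\,d\mu$ is a divergence with second-order term $\int g_\theta\,d\mu$. For $pq>0$, $h_\theta$ is a multiple of the harmonic mean of $\tanh p\beta$ and $\tanh q\beta$, so it is increasing and concave. The last assertion follows from $h_\theta(\beta)\leq\beta$ and $g(1,1)=\mu(\Theta)$.
\end{proof}

We next return to the three kernels of Ref.~\cite{GG}.

\begin{theorem}
\label{thm:rigid}
Let $\DD$ be a divergence with second-order term $g$, normalized by $g(1,1)=1$.
\begin{enumerate}
\item[(i)] If $\lambda\mapsto g(1,\lambda)$ is Lipschitz on $(0,1]$, then $\DD=-2\log F$ and $g$ is the Bures kernel $2/(a+b)$.
\item[(ii)] If $g(a,b)=4/(\sqrt a+\sqrt b)^2$, then $\DD=4\xi_{1/2}$.
\item[(iii)] The kernel $g$ is the Kubo--Mori kernel if and only if $\DD=\int_0^1\Delta_{(\alpha,0)}\,d\mu(\alpha)$ for a probability measure $\mu$.
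\end{enumerate}
In particular, $g^{(s)}$ is the second-order term of a divergence if and only if $s=0$ or $s=1$.
\end{theorem}

\begin{proof}
In each case Theorem~\ref{thm:gap} gives $\DD=\int\Delta_\theta\,d\mu$ with $\mu(\Theta)=1$. In (iii) the limit in that theorem is $1$, so $pq=0$ almost everywhere. On this set $\Delta_\theta=\Delta_{(\alpha,0)}$. The converse in (iii) follows from Eq.~\eqref{eq:kernel}.

In (i) and (ii), $\kappa$ is bounded near zero, so $pq>0$ almost everywhere. The profile satisfies $h(\infty)-h(\beta)=O(e^{-2m\beta})$. In (i) this holds with $m=1$, since $h=\frac12(1-\lambda)g(1,\lambda)$ for $\lambda=e^{-2\beta}$. In (ii) it holds with $m=1/2$, since $h(\beta)=2\tanh(\beta/2)$. By monotone convergence,
\[
h(\infty)-h(\beta)=\int[h_\theta(\infty)-h_\theta(\beta)]\,d\mu.
\]
The integrand is nonnegative and asymptotic to a positive multiple of $e^{-2\min(p,q)\beta}$. Multiply by $e^{2m\beta}$ and apply Fatou's lemma. This forces $p,q\geq m$ almost everywhere.

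In (i) we conclude $p=q=1$, where $\Delta_\theta=-2\log F$. In (ii) we also have $2=h(\infty)=\int\frac12(1/p+1/q)\,d\mu$. Together with $p,q\geq1/2$, this forces $p=q=1/2$, where $\Delta_\theta=4\xi_{1/2}$.

For $s>0$ the function $g^{(s)}(1,\lambda)$ is Lipschitz, so (i) excludes $0<s<1$. The case $s=1$ is the fidelity. The kernel $g^{(0)}$ belongs to the Belavkin--Staszewski relative entropy, which is a divergence~\cite{Matsumoto,Wilde}.
\end{proof}

Part (i) excludes every non-Bures kernel whose measure $\varpi$ is supported away from $s=0$. Such kernels are dense among Petz kernels for pointwise convergence. Part (ii) is special to $s=1/2$: for other $s\in(0,1)$, the distinct divergences $\xi_s$ and $\xi_{1-s}$ have the same kernel.

\section{The Support-Extending Inverse Problem}
\label{sec:ext}

The simplest support-extending perturbations suffice here. Let $\rho_0=1\oplus0$ on $\mathbb C\oplus\cH_0$. For positive definite $A_1,A_2$ on $\cH_0$ and small $t>0$, define
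\begin{equation}
\nu_i=\begin{pmatrix}-\Tr A_i&0\\0&A_i\end{pmatrix},\qquad e_t(A_1,A_2)=(\rho_0+t\nu_1,\ \rho_0+t\nu_2).
\end{equation}
In the notation of Ref.~\cite{GG}, $A_i=\nu_{i,\rm D}$. The perturbed states have full rank. Their many-copy limits are the Poisson states studied by Tsang~\cite{Tsang}.

We use the spectrum of Fritz and Haapasalo. Pairs of positive definite matrices of arbitrary trace, with the empty pair added, form a semiring under $\oplus$ and $\otimes$, preordered by $\to$. By Eq.~\eqref{eq:universal}, $u$ is power universal, and the two traces give degeneracy two in the sense of Ref.~\cite{Haapasalo}. Proposition 8.5 and Theorem 8.6 of Ref.~\cite{Fritz}, restated in Section 2.1 of Ref.~\cite{Haapasalo}, then give the following.

There is a compact Hausdorff space $\mathfrak S$ of divergences $\Delta$, normalized by $\Delta(u)=1$, with continuous evaluation maps. If $\Delta(x)>\Delta(y)$ for all $\Delta\in\mathfrak S$, then $x\otimes z\to y\otimes z$ for some pair $z$. Each $\Delta\in\mathfrak S$ has one of three forms.
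\begin{enumerate}
\item[(H)] $\Delta=\log\Phi/\log\Phi(u)$. Here $\Phi$ is a positive function on unnormalized pairs that is monotone in one direction, multiplicative under $\otimes$, and additive under $\oplus$.
\item[(T)] The same holds, except that $\Phi(x\oplus y)=\max(\Phi(x),\Phi(y))$.
\item[(D)] $\Delta$ extends to unnormalized pairs, is additive under $\oplus$, and satisfies $\Delta(x\otimes y)=\Delta(x)\Tr y_i+\Delta(y)\Tr x_i$ for a fixed $i\in\{1,2\}$.
\end{enumerate}
In case (H), the values on scalars are $\Phi(a,b)=a^\alpha b^{1-\alpha}$ for some real $\alpha$~\cite{FFHT}. In case (D) we put $\alpha=1$ if $i=1$ and $\alpha=0$ if $i=2$. Lemma~\ref{lem:riesz} yields Haapasalo's representation of an arbitrary divergence,
\begin{equation}
\DD=\int_{\mathfrak S}\Delta\,d\mu(\Delta).
\label{eq:bary}
\end{equation}

\begin{theorem}
\label{thm:extend}
Let $\DD$ and $\DD'$ be divergences. Suppose that, for all positive definite $A_1,A_2$ in all finite dimensions,
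\begin{equation}
\DD(e_t(A_1,A_2))=O(t),\qquad\DD'(e_t(A_1,A_2))=\DD(e_t(A_1,A_2))+o(t)\qquad(t\downarrow0).
\end{equation}
Then $\DD=\DD'$.
\end{theorem}

\begin{proof}
Both divergences satisfy the $O(t)$ hypothesis. We show how to recover $\DD(x)$ for a nontrivial pair $x$ from first-order data, starting from Eq.~\eqref{eq:bary}. By Eq.~\eqref{eq:universal}, each $\Delta\in\mathfrak S$ is positive on nontrivial pairs.

\emph{Type (T) has no weight.} Let $\Delta$ have type (T), and let $t=2^{-k}$ with $k\geq1$. Vanishing on trivial pairs gives $\Phi(t,t)=1$ and $\Phi(1-t,1-t)\leq1$. In particular, $\Phi(e_{1/2}(u))=\max(1,\Phi(u))$. Since $e_{1/2}(u)$ is nontrivial, $\Phi(u)>1$. Hence $\Delta(e_t(u))=1$ for all such $t$.

For the other types and any normalized pair $v$,
\[
\Delta(e_t(v))=\frac{\log[1+t(\Phi(v)-1)]}{\log\Phi(u)}\quad\text{(H)},\qquad\Delta(e_t(v))=t\,\Delta(v)\quad\text{(D)}.
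\]
These tend to zero. So the elements of type (T) form a Borel set, whose measure is at most $\DD(e_{2^{-k}}(u))$ for every $k$ and is therefore zero. We discard this set.

\emph{Domination.} Let $f_v(\Delta)=\lim_{t\downarrow0}\Delta(e_t(v))/t$. It equals $(\Phi(v)-1)/\log\Phi(u)$ for type (H) and $\Delta(v)$ for type (D). Fatou's lemma and the $O(t)$ hypothesis show that $f_v$ is integrable. The formulas above also give $\Delta(e_t(v))\leq2tf_v(\Delta)$ for $t\leq1/2$.

For general $A_1,A_2$, take $C>\max_i\Tr A_i$ and $v=e_{1/C}(A_1,A_2)$. Merging the two scalar blocks gives $e_{Ct}(v)\to e_t(A_1,A_2)$. For small $t$, the function $\Delta(e_t(A_1,A_2))/t$ is thus bounded by the integrable function $2Cf_v$.

\emph{Moments.} Put $Y=\Phi(x)$ for type (H) and $Y=1$ for type (D). For $b>0$ and $j\geq1$,
\begin{equation}
\lim_{t\downarrow0}\frac{\Delta\big(e_t(b\rho_1^{\otimes j},\rho_2^{\otimes j})\big)-\Delta\big(e_t(b,1)\big)}{t}=b^\alpha(1+Y+\dots+Y^{j-1})f_x(\Delta).
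\label{eq:moments}
\end{equation}
For type (H) this follows from $\Phi(e_t(b\rho_1^{\otimes j},\rho_2^{\otimes j}))=(1-tb)^\alpha(1-t)^{1-\alpha}+tb^\alpha Y^j$. For type (D) it follows from the Leibniz rule. Since $f_x>0$, Eq.~\eqref{eq:moments} also shows that $\alpha$ and $Y$ are Borel functions of $\Delta$.

Let $\pi$ be the image of the finite measure $f_x\,d\mu$ under $(\alpha,Y)$. Integrate Eq.~\eqref{eq:moments} by dominated convergence and take differences in $j$. The first-order data then determine the finite numbers
\[
\int b^\alpha Y^j\,d\pi\qquad(b>0,\ j=0,1,2,\dots).
\]
By uniqueness of the two-sided Laplace transform, they determine $\int_{|\alpha|\leq R}Y^j\,d\pi$ for all $R$ and $j$.

Choose $k$ with $u^{\otimes k}\to x$. For type (H), monotonicity gives $Y\leq\max(1,\Phi(u)^k)$, where $\Phi(u)=(2^\alpha+2^{1-\alpha})/3$. So $Y$ is bounded on $\{|\alpha|\leq R\}$, and its moments determine its distribution on that set. Letting $R\to\infty$ determines the distribution of $Y$ under $\pi$. Finally,
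\[
\DD(x)=\int\frac{\log Y}{Y-1}\,d\pi,
\]
with the integrand equal to $1$ at $Y=1$. The same data give the same value for $\DD'(x)$.
\end{proof}

The proof shows that $e_t(A_1,A_2)$ can be prepared from a classical pair $e_{Ct}(u^{\otimes k})$. The $O(t)$ hypothesis therefore holds for every divergence that reduces to a R\'enyi divergence of finite order on commuting states. It fails for the max-relative entropy. In particular, the first-order coefficients found in Ref.~\cite{GG},
\begin{align*}
&\Tr[A_1(\log A_1-\log A_2)]-\Tr A_1+\Tr A_2,\\
&s\Tr A_1+(1-s)\Tr A_2-\Tr[A_1^sA_2^{1-s}],\\
&\Tr A_1+\Tr A_2-2\|\sqrt{A_1}\sqrt{A_2}\|_1,
\end{align*}
characterize $D$, $\xi_s$ and $-\log F$, respectively, among all divergences.

\section{Discussion}
\label{sec:disc}

The two kinds of perturbation carry different amounts of information. A support-preserving term may be shared by many divergences, as the Kubo--Mori kernel is, although additivity strongly restricts which terms can appear. A finite support-extending term is never shared.

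The main open case is alternative (a) of Theorem~\ref{thm:gap}. It contains the sandwiched R\'enyi divergences of order above one and the Belavkin--Staszewski relative entropy, and we have not determined which kernels occur there. Our method stops because the auxiliary pair of Lemma~\ref{lem:cost} is no longer guaranteed to be cheap. We have also not determined all the kernels that fix their divergence uniquely. Finally, the proofs use finite dimension to count eigenvalues of tensor powers, and they concern two states. Extensions to bosonic states, to ensembles and to channels would need further arguments.

\end{document}
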